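# Median-Interpolation of Every Degree in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear pyramid transform of Donoho and Yu requires a polynomial of degree $D$ with prescribed medians on $D+1$ adjacent blocks. For $D>2$ they proposed a fixed point iteration and left its convergence open. We show that it converges for all data only when $D\le2$: in every higher degree it cycles on an open set of data. We then show that the interpolation problem obeys a maximum principle in a different, explicit basis. The principle holds for medians, quantiles and strictly monotone M-estimators, in every Chebyshev space and in certain spline spaces. It gives an iteration that converges from every starting point whenever a solution exists, as it always does for medians. It also gives an algorithm that computes the median-interpolating polynomial to accuracy $\varepsilon$ in time polynomial in the degree, the input length and $\log(1/\varepsilon)$. For equal blocks the algorithm is elementary. For arbitrary rational blocks it calls a recent fixed point algorithm for maps that are nonexpansive in the maximum norm. For sample medians at arbitrary design points we give an exact, strongly polynomial algorithm.

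## 1. Introduction

Donoho and Yu [7, 8] introduced a pyramid transform for de-noising data with very heavy tails. It records medians over triadic blocks and predicts each scale from the preceding one. Every prediction requires a polynomial $p$ of degree at most $D$ such that

$$\operatorname{med}(p\,|\,I_i)=m_i,\qquad i=1,\dots,n,\quad n=D+1,\tag{1}$$

where the $I_i$ are adjacent intervals. For $D=2$ there is a formula. For larger $D$, [7] recommends an iteration, MedianInterp, reports exponential convergence in experiments, and leaves the proof open.

Goodman and Yu [12] showed that (1) has exactly one solution. Pang and Yu [19] studied the corresponding problem for continuous M-estimators, including its solution by Newton-type methods. We know of no earlier bound on the work needed to solve (1) that is polynomial in $D$.

The sample version is older. It asks for a curve whose residuals have median zero in each of several groups of observations [5]. For straight lines this reduces to one monotone scalar equation [13]. In general it is an $\alpha$-ham-sandwich problem, for which the algorithms of [20, 2] take time exponential in the dimension. The general $\alpha$-ham-sandwich problem contains the P-matrix linear complementarity problem [4]. Iterations on residual medians are known to contract when there are many more blocks than coefficients [14], but (1) has no such redundancy.

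We find a basis in which every linearization of (1), after alternate equations are negated, has nonpositive off-diagonal entries and positive row sums. The basis depends only on the space and the blocks. Our results are the following.

- MedianInterp converges for all data if and only if $D\le2$ (Theorem 1).
- With corrections made in the new basis, the iteration converges in every degree and from every starting point. This extends to general location functionals and Chebyshev spaces, whenever a solution exists (Theorem 2).
- With rational data, (1) can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, the degree being part of the input (Theorems 3 and 4). For equal blocks we use an explicit contraction with factor $D/(D+1)$. Only for very unequal blocks, or for other function spaces, do we call the recent fixed point algorithm described in [11, 16].
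- The sample version with $N$ observations can be solved exactly in at most $nN^2$ pivots, and in strongly polynomial time (Theorem 5).

## 2. Median-Interpolation

Let $t_0<\dots<t_n$ and $I_i=[t_{i-1},t_i]$. We write $\|\cdot\|$ for the maximum norm of a vector, or of a function on $[t_0,t_n]$. For continuous $f$, $\operatorname{med}(f|I)$ is the unique $\mu$ for which $\{f\le\mu\}$ and $\{f\ge\mu\}$ each occupy at least half of $I$.

The median is attained in the closed middle half of $I$. Otherwise $f-\mu$ would have one strict sign on an interval longer than $|I|/2$.

### 2.1 The Lagrange Iteration

In this subsection $t_i=i$ and $x_i=i-\frac12$. Let $\ell_i$ be the Lagrange basis at the $x_i$, and put $F(v)_i=\operatorname{med}(\sum_jv_j\ell_j\,|\,I_i)$. MedianInterp is the iteration

$$v^0=m,\qquad v^{k+1}=v^k+m-F(v^k).\tag{2}$$

It treats each median as if it were the value at the midpoint. In the first block, however, the median can respond mainly to values near $0$, where $\ell_1$ is large. The correction then overshoots.

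**Theorem 1.** *If $D\le2$, iteration (2) converges exponentially for every $m$. For each $D\ge3$ there is a nonempty open set of data $m$ for which $v^2=v^0\ne v^1$.*

*Proof.* For $D\le1$, $F$ is the identity.

**$D=2$.** Let $\alpha$ be the coefficient of $x^2$ in $p=\sum v_j\ell_j$, and let $\beta_i=p'(x_i)$. The median on $I_i$ is $p(x_i)$ unless the vertex is within $\frac14$ of $x_i$. In that case it is the value at distance $\frac14$ from the vertex. Thus

$$F(v)_i-v_i=\begin{cases}\alpha/16-\beta_i^2/(4\alpha),&|\beta_i|<|\alpha|/2,\\0,&\text{otherwise.}\end{cases}$$

This function is Lipschitz with constant $\frac18$ in $\alpha$ and $\frac14$ in $\beta_i$. We have $\alpha=(v_1-2v_2+v_3)/2$, $\beta_1=(-3v_1+4v_2-v_3)/2$ and $\beta_2=(v_3-v_1)/2$. In the norm $\max(|v_1|,2|v_2|,|v_3|)$, the linear forms $\alpha,\beta_1,\beta_2,\beta_3$ have norms $\frac32,3,1,3$. So (2) contracts in this norm by the factor

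$$\max\left(\tfrac3{16}+\tfrac34,\ 2\left(\tfrac3{16}+\tfrac14\right)\right)=\tfrac{15}{16}.$$

**$D\ge3$.** Let $U$ be the open set of polynomials $p$ of degree at most $D$ such that $p'(0)<0$, $p'>0$ on $[\frac12,n]$, and $p'$ has just one zero in $(0,\frac12)$, which is simple. For $p\in U$, the medians on $I_2,\dots,I_n$ are the midpoint values. The same is true on $I_1$ if $p(0)\le p(\frac12)$.

The cubic $P(x)=x(x+\frac1{16})(x-\frac12)$ lies in $U$, with $P'(0)=-\frac1{32}$ and $P'(\frac12)=\frac9{32}$. For small $\epsilon>0$ put $q=P+\epsilon(1-2x)$ and $m_i=q(x_i)$, so that $m_1=0$. The equation $q(z)=q(z+\frac12)$ has a solution $z=\frac{16}5\epsilon+O(\epsilon^2)$. The interval $[z,z+\frac12]$ is a sublevel set of $q$ in $I_1$, so

$$\mu:=F(m)_1-m_1=q(z+\tfrac12)=\tfrac9{10}\epsilon+O(\epsilon^2)>0.$$

The polynomial belonging to $v^1$ is $q^1=q-\mu\ell_1$, which lies in $U$ for small $\epsilon$. Since $\ell_1(0)=\prod_{j=1}^D(1+\frac1{2j})\ge\frac{35}{16}$,

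$$q^1(0)-q^1(\tfrac12)\le\epsilon-\tfrac{19}{16}\mu=-\tfrac{11}{160}\epsilon+O(\epsilon^2)<0.$$

Hence $F(v^1)=v^1$, and $v^2=m$. The conditions $q,q^1\in U$, $\mu>0$ and $q^1(0)<q^1(\frac12)$ are all open in $m$. ∎

Along this cycle the residual has constant size $\mu$. Rescaling the data makes it exceed any given tolerance.

### 2.2 Location Functionals and Admissible Spaces

We return to arbitrary blocks. Call $T$ a *location functional* on $I$ if, for any continuous $f$ and $g$, there is a point $x$ interior to $I$ with

$$T(f)-T(g)=f(x)-g(x).\tag{3}$$

The median is one. If (3) failed, we could assume $f-T(f)>g-T(g)$ throughout the interior of $I$. Then $\{f\le T(f)\}$ and $\{g\ge T(g)\}$ would be disjoint, nonempty, relatively closed subsets of the interior. By connectedness they would miss an open interval, although each has at least half the length of $I$.

The same argument covers quantiles of any level in $(0,1)$. Property (3) is immediate for M-estimators defined by $\int_I\psi(f-T(f))=0$, where $\psi$ is continuous and strictly increasing and $\psi(0)=0$. It also holds for order statistics and trimmed means of residuals $f(x_a)-y_a$ at finitely many interior points. For these, $T(f)-T(g)$ lies between the smallest and largest sampled values of $f-g$.

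Let $V\subset C[t_0,t_n]$ have a basis $\phi_1,\dots,\phi_n$, and write $[x_1,\dots,x_n]=\det(\phi_j(x_i))$. Call $V$ *admissible* if the basis can be chosen so that:

**[A1]** $[x_1,\dots,x_n]\ge0$ whenever $x_1<\dots<x_n$;

**[A2]** the inequality is strict when, in addition, $x_i\in I_i$ for all $i$.

Every Chebyshev space is admissible, in particular the polynomials of degree less than $n$. Section 6 gives an example with splines. Given location functionals $T_i$ on $I_i$, we seek $f\in V$ with

$$T_i(f)=m_i,\qquad i=1,\dots,n.\tag{4}$$

By (3), the difference of two solutions vanishes inside every block. So [A2] gives uniqueness.

For medians a solution always exists (cf. [12]). Medians are attained in the middle halves, so [A2] and compactness give $\|f\|\le K\max_i|T_i(f)|$ for some $K$. The continuous injection $f\mapsto(T_i(f))_i$ therefore has closed range. Its range is also open, by invariance of domain, and so is all of $\mathbb R^n$.

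## 3. A Maximum Principle

A Lagrange function vanishes at all midpoints but one. We use instead functions that vanish at all breakpoints but two.

Let $\Delta_k$ be the determinant at $t_0,\dots,t_n$ with $t_k$ omitted. It is positive by [A2]. Define

$$B_j(x)=(-1)^j\,\frac{[t_0,\dots,t_{j-2},\,x,\,t_{j+1},\dots,t_n]}{\Delta_{j-1}\Delta_j},\qquad j=1,\dots,n.\tag{5}$$

### 3.1 Properties

**P1. Signs.** *For $x$ interior to $I_i$,*

$$(-1)^iB_i(x)>0,\qquad(-1)^iB_j(x)\le0\ \ (j\ne i),\qquad(-1)^i\sum_jB_j(x)>0.$$

*Proof.* The first inequality is [A2]. If $j\ne i$, sorting the arguments in (5) takes $|i-j|-1$ transpositions, so the second follows from [A1].

For the third, note that $B_j$ vanishes at all breakpoints except

$$B_j(t_{j-1})=(-1)^j/\Delta_{j-1},\qquad B_j(t_j)=(-1)^j/\Delta_j.$$

Hence $\sum_jB_j$ vanishes at $t_1,\dots,t_{n-1}$ and equals $-1/\Delta_0$ at $t_0$. These $n$ values determine an element of $V$, so

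$$\sum_jB_j(x)=-\frac{[x,t_1,\dots,t_{n-1}]}{\Delta_0\Delta_n}.$$

Sorting takes $i-1$ transpositions and leaves the $k$th argument in $I_k$ for every $k$. Now apply [A2]. ∎

For polynomials we use the explicit form of (5), up to a common positive factor:

$$B_j=(-1)^{n+1}\omega\,w_j,\qquad\omega(x)=\prod_{k=0}^n(x-t_k),\qquad w_j(x)=\frac1{x-t_{j-1}}-\frac1{x-t_j}.\tag{6}$$

Here P1 can be seen directly. Inside $I_i$ we have $(-1)^iB_j=|\omega|w_j$, only $w_i$ is positive, and the sum of the $w_j$ telescopes.

Call a matrix *dominant* if its off-diagonal entries are nonpositive and its row sums are positive. Suppose $A$ is dominant with row sums at least $\gamma>0$. Inspecting a row where $e_i$, respectively $|e_i|$, is largest gives

$$Ae\le0\ \Rightarrow\ e\le0,\qquad\qquad\|e\|\le\|Ae\|/\gamma.\tag{7}$$

By P1, the matrix $((-1)^iB_j(x_i))$ is dominant for any points $x_i$ interior to $I_i$. In particular the $B_j$ form a basis of $V$. Put

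$$f_u=\sum_ju_jB_j,\qquad G_i(u)=(-1)^i\big(T_i(f_u)-m_i\big).$$

Problem (4) is the equation $G(u)=0$.

**P2. Maximum Principle.** *For all $u,u'$ there are points $x_i$ interior to $I_i$ such that*

$$G(u)-G(u')=A(u-u'),\qquad A_{ij}=(-1)^iB_j(x_i).\tag{8}$$

*The matrix $A$ is dominant. In particular, $G(u)\le G(u')$ implies $u\le u'$.*

*Proof.* Apply (3) to each $T_i$, and use P1 and (7). ∎

The idea of exposing such a sign pattern by a change of variables is familiar from the hidden Z-matrices of complementarity theory [17, 18]. The functions $w_j$ and their sign pattern also occur in piecewise constant collocation for hypersingular integral equations [15]. What we add is that one basis produces this pattern for every choice of nodes in the blocks, in every admissible space.

### 3.2 A Convergent Iteration

**Algorithm MonotoneInterp.**

1. *Initialization.* Choose any $f\in V$, and step sizes $0<\tau_i\le1/\max_{I_i}|B_i|$.
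2. *Iteration.* Replace $f$ by $f+\sum_i\big(m_i-T_i(f)\big)(-1)^i\tau_iB_i$, and repeat.

This is (2) with $\ell_i$ replaced by $(-1)^i\tau_iB_i$.

**Theorem 2.** *Let $V$ be admissible and let the $T_i$ be location functionals. If (4) has a solution, MonotoneInterp converges to it from every starting point. In particular, for medians it converges for all data.*

*Proof.* In coordinates the iteration is $\Psi(u)=u-\operatorname{diag}(\tau)G(u)$. By P2, $\Psi(u)-\Psi(u')=Q(u-u')$, where $Q=\mathrm{Id}-\operatorname{diag}(\tau)A$ is nonnegative with row sums less than $1$. So $\Psi$ strictly decreases all nonzero distances.

We finish by Edelstein's argument [9]. The distances from the iterates to the solution $u^*$ decrease to some $r$. A limit point $z$ of the iterates satisfies $\|z-u^*\|=r=\|\Psi(z)-u^*\|$. This forces $z=u^*$ and $r=0$. ∎

**P3. Rate for Sampled Data.** *Take polynomials, $t_i=i$, and the largest allowed step sizes. If the point in (3) can always be chosen at distance at least $\delta$ from the ends of its block, then $\Psi$ contracts by the factor $1-2\delta/n^2$.*

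*Proof.* On $I_i$, $|B_i|$ is the product of an increasing function, which varies by a factor $i$, and a decreasing one, which varies by a factor $n-i+1$. Hence $\tau_i|B_i|\ge1/n$ there. Also $\sum_jw_j(x)=1/x+1/(n-x)\ge4/n$, and $1/w_i(x)\ge\delta/2$ at the point in question. The $i$th row sum of $Q$ is

$$1-\tau_i|B_i(x)|\,\frac{\sum_jw_j(x)}{w_i(x)}\le1-\frac{2\delta}{n^2}.\qquad∎$$

## 4. Interpolation in Polynomial Time

For continuous medians the points in (8) can approach the breakpoints, and P3 gives no rate. In (6), however, the terms that become singular near a breakpoint couple only the two blocks that meet there. We therefore solve for the coupling between neighbors implicitly and iterate on the rest.

Let

$$\Lambda=(t_n-t_0)/\min_i|I_i|\ \ge n,$$

so that $\Lambda=n$ for equal blocks. The cost of our method is polynomial in $\Lambda$. For very large $\Lambda$, and for general $V$, we combine P2 with the following recent result. The polynomial-time solution of the maximum-norm contraction problem is due to OpenAI; see Fearnley's account [11, Theorem 4.1]. We use the form stated in [16, Lemma 4]. Both references are preprints.

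**Theorem A** [11, 16]. *Let $g:[-1,1]^n\to[-1,1]^n$ be nonexpansive in the maximum norm, and let an oracle give dyadic approximations of $g$ at dyadic points to any requested precision. Then a dyadic $x$ with $\|g(x)-x\|\le2^{-k}$ can be found with a number of queries and bit operations polynomial in $n$ and $k$.*

Below, an *evaluation* is the computation of one $G_i(u)$, at a dyadic $u$, to a requested precision.

**Theorem 3.** *Let $V$ be admissible and let the $T_i$ be location functionals. Suppose (4) has a solution $f_{u^*}$, and that we are given powers of two $\Gamma,R\ge1$ with $\sum_j|B_j|\le\Gamma$ and $\|u^*\|\le R$. Let $0<\varepsilon\le\frac12$ and $b=\log_2(\Lambda\Gamma R/\varepsilon)$. Then a dyadic $u$ with*

$$\|u\|\le7R,\qquad\max_i|T_i(f_u)-m_i|\le\varepsilon$$

*can be computed*

*(a) for polynomials, with $O(\Lambda n^3b^3)$ evaluations at $O(nb)$ bits of precision, and further work polynomial in $\Lambda$ and $b$;*

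*(b) for every admissible $V$, using Theorem A, with evaluations, precision and further work all polynomial in $n$ and $b$.*

The proof occupies Sections 4.1 and 4.2.

### 4.1 Regularization

Let $\lambda$ be the largest power of two not exceeding $\varepsilon/(60R)$. With the convention $u_0=u_{n+1}=0$, put

$$(Lu)_i=3u_i-u_{i-1}-u_{i+1},\qquad H(u)=G(u)+\lambda Lu.$$

By P2, increments of $H$ are given by matrices $A+\lambda L$. These are dominant, with row sums at least $\lambda$ and norm at most $2\Gamma$. Hence

$$\Theta(u)=u-H(u)/(2\Gamma)$$

is a contraction with factor $1-\lambda/(2\Gamma)$, and $H$ has a unique zero $u^\lambda$.

By (7), $\|u^\lambda-u^*\|\le\|H(u^*)\|/\lambda\le5R$. Therefore

$$\|u^\lambda\|\le6R,\qquad\|G(u^\lambda)\|=\lambda\|Lu^\lambda\|\le30\lambda R\le\varepsilon/2.$$

Since $G$ is $\Gamma$-Lipschitz, it suffices to find $u^\lambda$ to within $\varepsilon/(2\Gamma)$.

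*Proof of Theorem 3(b).* We have $\|H(0)\|=\|G(0)-G(u^*)\|\le\Gamma R$. So $\Theta$ maps the cube $\|u\|\le\Gamma R/\lambda$ into itself. Rescale this cube and apply Theorem A to find $u$ with $\|\Theta(u)-u\|\le\lambda\varepsilon/(4\Gamma^2)$. This needs $k=O(b)$. The contraction property gives $\|u-u^\lambda\|\le\varepsilon/(2\Gamma)$. ∎

### 4.2 Implicit Sweeps

Now let $V$ be the polynomials, with the basis (6). Let $H_i(v;u)$ be $H_i$ evaluated at the vector whose $j$th entry is $v_j$ for $|j-i|\le1$ and $u_j$ otherwise.

**Algorithm SweepInterp.**

1. *Initialization.* Set $u=0$.
2. *Sweep.* Solve $H_i(v;u)=0$, $i=1,\dots,n$, and call the solution $v=\Phi(u)$.
3. *Iteration.* Replace $u$ by $v$ and return to step 2.

For fixed $u$, increments in $v$ are given by the tridiagonal part of a matrix $A+\lambda L$. This is again dominant with row sums at least $\lambda$. So step 2 has a unique solution, by the argument used for $H$. Also $\Phi(u^\lambda)=u^\lambda$.

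**P4. Uniform Contraction.** *For all $u,u'$,*

$$\|\Phi(u)-\Phi(u')\|\le(1-1/\Lambda)\,\|u-u'\|.$$

For equal blocks the factor is $D/(D+1)$, whatever the functionals, the data and $\lambda$.

*Proof.* Let $e=u-u'$ and $e'=\Phi(u)-\Phi(u')$, and choose $i$ with $|e'_i|=\|e'\|$. By (3) there is an $x$ interior to $I_i$ with

$$|\omega(x)|\sum_{|j-i|\le1}w_j(x)e'_j+\lambda(Le')_i=-|\omega(x)|\sum_{|j-i|>1}w_j(x)e_j.\tag{9}$$

Put $t_-=t_{\max(i-2,0)}$ and $t_+=t_{\min(i+1,n)}$. Telescoping gives

$$S:=\sum_{|j-i|\le1}w_j(x)=\frac1{x-t_-}+\frac1{t_+-x},\qquad S_0:=\sum_jw_j(x)=\frac1{x-t_0}+\frac1{t_n-x}.$$

By the choice of $i$, the left side of (9) has modulus at least $|\omega(x)|S\|e'\|$. The right side has modulus at most $|\omega(x)|(S-S_0)\|e\|$.

Either $t_-=t_0$, or $[t_-,x]$ contains a whole block. In both cases $x-t_0\le\Lambda(x-t_-)$. Likewise $t_n-x\le\Lambda(t_+-x)$. Hence $S_0\ge S/\Lambda$. ∎

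*Proof of Theorem 3(a).* Perform each sweep with error at most $\varepsilon/(4\Gamma\Lambda)$. By P4, after $k$ sweeps

$$\|u-u^\lambda\|\le6R(1-1/\Lambda)^k+\varepsilon/(4\Gamma).$$

So $O(\Lambda b)$ sweeps suffice, and every $u$ and $\Phi(u)$ encountered has norm at most $13R$.

We carry out a sweep by shooting. For fixed $u$, each increment of $H_i(v;u)$ has the form

$$d\,\delta v_i-a\,\delta v_{i-1}-c\,\delta v_{i+1},\qquad a,c\ge0,\quad a+c+\lambda\le d\le2\Gamma.\tag{10}$$

Here $a=0$ for $i=1$, $c=0$ for $i=n$, and $c\ge\lambda$ for $i<n$. Given $v_1=s$, equations $1,\dots,n-1$ therefore determine $v_2(s),\dots,v_n(s)$ in turn. Let $g(s)=H_n(v(s);u)$, and put $\kappa=2\Gamma/\lambda=2^{O(b)}$.

Increase $s$ by $\delta s>0$. Setting (10) equal to zero gives, by induction,

$$0<\delta v_i\le\delta v_{i+1}\le\kappa\,\delta v_i\qquad(i<n).$$

The case $i=n$ of (10) then gives $\delta g\ge\lambda\,\delta s$. So the zero of $g$ can be found by bisection on $[-13R,13R]$. Each value of $g$ needs $n-1$ successive inner bisections.

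It remains to bound the precision. Consider a monotone function whose difference quotients have modulus at least $\lambda$. Bisection locates its zero to within $\eta$ from values accurate to $\lambda\eta/4$: at each midpoint, either the sign is certain or the midpoint is already within $\eta$ of the zero.

By (10), $v_{i+1}$ is a $2\kappa$-Lipschitz function of $(v_{i-1},v_i)$. So errors grow by at most $n(2\kappa)^n=2^{O(nb)}$ in one pass. Comparison with $\Phi(u)$ shows that all the roots sought lie in a known interval of length $2^{O(nb)}$. Thus $O(nb)$ bits of precision suffice, and each inner or outer bisection takes $O(nb)$ steps. A sweep costs $O(nb\cdot n\cdot nb)$ evaluations. ∎

### 4.3 The Case of Medians

For medians we can supply $\Gamma$, $R$ and the evaluations, and can turn a small residual into a small error.

**Theorem 4.** *Given rational $t_0<\dots<t_n$, rational $m_1,\dots,m_n$ and $0<\varepsilon\le\frac12$, let $p$ be the solution of (1). A polynomial $q$ of degree less than $n$ with $\|q-p\|\le\varepsilon$ can be computed deterministically*

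*(a) in time polynomial in the input length, $\Lambda$ and $\log(1/\varepsilon)$, which is polynomial time for equal blocks;*

*(b) using Theorem A, in time polynomial in the input length and $\log(1/\varepsilon)$, for arbitrary blocks.*

*Proof.* Normalize so that $t_0=0$ and $\min|I_i|=1$. Then $t_n=\Lambda$.

**A priori bounds.** By (6), $\sum_j|B_j|\le n\Lambda^n$, which gives $\Gamma$. Suppose $x_i\in I_i$ is at distance at least $d_i$ from the ends of $I_i$, where $0<d_i\le\frac12$. The denominator of the $i$th Lagrange polynomial has modulus at least $d_i/2$. So every polynomial $h$ of degree less than $n$ satisfies

$$\|h\|\le2n\Lambda^{n-1}\max_i|h(x_i)|/d_i.\tag{11}$$

Medians are attained in the middle halves, so $\|p\|\le8n\Lambda^{n-1}\|m\|$. Next, (6) gives $|f_u(t_j)|=|\omega'(t_j)|\,|u_{j+1}-u_j|$, and $|\omega'(t_j)|\ge1$. Hence $\|u^*\|\le n\|p\|$, which gives $R$. Both $\log\Gamma$ and $\log R$ are polynomial in the input length.

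**Evaluation.** As in [7], the median of a nonconstant polynomial $h$ on $I$ is found by bisection on the level $\mu$. Real root approximation [1] gives the length of $\{h\le\mu\}\cap I$ to within any $\eta<\frac14$, in time polynomial in the size of the data and $\log(1/\eta)$.

If the computed length differs from $|I|/2$ by more than $\eta$, we know on which side the median lies. Otherwise $\mu$ is in the range of $h$, and the set where $h$ lies between $\mu$ and the median has length at most $2\eta$. Then $\mu$ is within $2\eta\|h'\|$ of the median. So each evaluation takes polynomial time.

**Error.** Apply Theorem 3 with residual tolerance $\rho$, and let $q$ be the output. By Markov's inequality, $\|p'\|$ and $\|q'\|$ are at most $M=14n\Gamma R$. Put $\eta=\sqrt{\rho/M}$ and assume $\eta\le\frac18$. Fix a block $I$, let $I^\eta$ be the set of its points at distance at least $\eta$ from its ends, and put

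$$h=(q-\operatorname{med}(q|I))-(p-\operatorname{med}(p|I)).$$

If $h$ vanishes at a point of $I^\eta$, then $|q-p|\le\rho$ at that point.

Otherwise, exchanging $p$ and $q$ if necessary, $h>0$ on $I^\eta$. The closed subsets $E=\{q\le\operatorname{med}(q|I)\}$ and $E'=\{p\ge\operatorname{med}(p|I)\}$ of $I$ are then disjoint within $I^\eta$. Each has at least half the length of $I$. So together they miss a set of length at most $2\eta$, and both meet $I^{1/8}$.

Take a closest pair $x\in E\cap I^{1/8}$ and $y\in E'\cap I^{1/8}$. The open interval between them misses both sets, so $|x-y|\le2\eta$. Thus $0<h(x)\le p(y)-p(x)\le2\eta M$, and $|q(x)-p(x)|\le\rho+2\eta M$.

We have found a point in each block. By (11),

$$\|q-p\|\le2n\Lambda^{n-1}\max\big(\rho/\eta,\ 8(\rho+2\eta M)\big)\le34\,n\Lambda^{n-1}\sqrt{\rho M}.$$

Take $\rho=\varepsilon^2/\big(M(34n\Lambda^{n-1})^2\big)$. Then $\eta\le\frac18$, and $\log(1/\rho)$ is polynomial in the input length and $\log(1/\varepsilon)$. ∎

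## 5. Sample Medians via Pivoting

For finitely many observations the problem can be solved exactly, with an operation count that depends neither on the spacing nor on the data. This section uses only [A1] and [A2].

Let $x_1<\dots<x_N$ be interior to the blocks, with $N_i\ge1$ of them in $I_i$. Let $y_1,\dots,y_N$ be observations, and choose ranks $1\le k_i\le N_i$. We seek $f\in V$ such that

$$\text{the $k_i$th smallest of the residuals } r_a=f(x_a)-y_a,\ x_a\in I_i,\text{ is zero}\qquad(i=1,\dots,n).\tag{12}$$

Assume at first that the data are *generic*: for every $f\in V$, the rows $(\phi_j(x_a))_j$ with $r_a=0$ are linearly independent.

**Algorithm PivotInterp.**

1. *Initialization.* Choose one sample point $z_j$ in each block, and let $f$ interpolate the observations there. Set $i=1$.
2. *Orientation.* If (12) holds in block $i$, go to step 5. Otherwise let $s=\pm1$ be opposite to the sign of the $k_i$th smallest residual in that block.
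3. *Motion.* Put $d(x)=s\,[z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_n]$. Move $f$ in the direction $d$ until another residual, say $r_a$, reaches zero.
4. *Exchange.* If $x_a\in I_j$, set $z_j=x_a$. If (12) still fails in block $i$, return to step 3.
5. *Iteration.* If $i=n$, stop. Otherwise increase $i$ by one and go to step 2.

Correcting one rank at a time along such a path is the idea by which Chiu, Choudhary and Mulzer [6] place the $\alpha$-ham-sandwich problem in the class UEOPL. Their argument gives no polynomial bound on the length of the path. Such bounds are known for certain special complementarity problems [18]. Here a bound comes from [A1], which forces the curve to keep turning the same way within each block.

**Theorem 5.** *Let $V$ be admissible. For arbitrary observations, (12) has a unique solution. PivotInterp, with symbolic perturbation of nongeneric data, finds it after at most*

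$$N+\frac{n-1}2\sum_jN_j^2\ \le\ nN^2$$

*executions of step 3. Given rational $\phi_j(x_a)$ and $y_a$, the algorithm is strongly polynomial.*

*Proof.* Uniqueness was shown in Section 2.2. Take generic data and fix a stage $i$. It begins with exactly one zero residual in each block.

During a motion the residuals at the $z_j$, $j\ne i$, stay zero. No other residual stays zero, since its row would lie in the span of those $n-1$ rows. By genericity, exactly one further residual vanishes at the end of a motion.

**Block $i$.** By [A2], $d$ has the strict sign $s$ at every sample in $I_i$. So all residuals of this block move strictly in one direction throughout the stage, and each reaches zero at most once. While (12) fails in this block, one of them is moving toward zero. Hence every motion is finite.

**Block $j\ne i$.** Sorting the arguments of the determinant and using [A1] shows that, at samples $x\in I_j$,

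$$d(x)=0\quad\text{or}\quad\operatorname{sign}d(x)=\theta_j\operatorname{sign}(x-z_j),\qquad\theta_j=s(-1)^{j-i}\operatorname{sign}(j-i).\tag{13}$$

The sign $\theta_j$ is constant during the stage.

Suppose $x_a$ replaces $z_j=x_{a'}$, and let $\sigma$ be the sign of $r_a$ just before it vanishes. Then $d(x_a)$ has sign $-\sigma$. The new direction $\tilde d$ satisfies $\tilde d(x_{a'})=-d(x_a)$, because the two determinants differ by a row exchange. So $r_{a'}$ takes on the sign $\sigma$, while $r_a$ stays zero. The numbers of positive and negative residuals in block $j$ are therefore the same on every motion of the stage.

Now consider, in the interior of each motion, the integer

$$W_j=\sum_{c:\ x_c\in I_j}c\,\operatorname{sign}r_c.$$

The exchange changes $W_j$ by $\sigma(a'-a)$. By (13), $-\sigma=\theta_j\operatorname{sign}(a-a')$, so this change has sign $\theta_j$. Events in other blocks leave $W_j$ unchanged.

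Let $\bar c$ be the mean index in block $j$. Since $\sum\operatorname{sign}r_c$ is constant, $W_j$ stays within $\sum|c-\bar c|\le N_j^2/4$ of a constant. Hence block $j$ has at most $N_j^2/2$ exchanges in this stage.

**End of the stage.** The stage therefore ends after at most $N_i+\frac12\sum_{j\ne i}N_j^2$ motions, with one zero residual in each block. Condition (12) now holds in block $i$. It still holds in the earlier blocks, because their sign counts are unchanged. Summing over $i$ gives the stated bound.

**General data.** Replace $y_a$ by $y_a+\epsilon^a$. These data are generic for all small $\epsilon>0$. Indeed, if the residuals vanish on a minimal dependent set of rows, then $\epsilon$ is a root of a fixed nonzero polynomial, and there are finitely many such sets.

Each endpoint of a motion interpolates the data on $n$ independent rows. Its residuals are polynomials in $\epsilon$ of degree at most $N$, whose coefficients are ratios of minors of the matrix $(\phi_j(x_a)\mid y_a)$. They can be recomputed at each step by Gaussian elimination, which is strongly polynomial [10]. The step lengths are then compared lexicographically. The final interpolant satisfies (12) for all small $\epsilon>0$, and hence for $\epsilon=0$ by continuity of order statistics. ∎

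Condition [A1] is what separates (12) from general complementarity. Suppose we only required positivity of the minors with one row from each group. Groups of two rows with $k_i=1$ would then already express every P-matrix problem $\min(z_i,(Mz+q)_i)=0$; compare [4].

## 6. Consequences for the Pyramid

**Transforms of high degree.** The forward transform of [7] solves $O(N)$ instances of (1), on equal blocks, for a signal of length $N$. An imputed median changes by at most $\|q-p\|$ when $p$ is replaced by $q$. By Theorem 4(a), all detail coefficients can be computed from the block medians to accuracy $\varepsilon$, in time $N$ times a polynomial in $D$, the word length of the data and $\log(1/\varepsilon)$. If the inverse transform uses the same deterministic routine, reconstruction is exact.

**Smooth refinement.** Let $D=2A\ge2$ and $n=3^j\ge D+1$. Let $V_j$ be the splines of degree $D$ on $[0,1]$ with simple knots $k/n$, $A+1\le k\le n-A-1$. This space has dimension $n$, and its $i$th B-spline is positive on the $i$th closed triadic block. B-spline collocation determinants are nonnegative, and they are positive when the diagonal entries are positive [3]. So $V_j$ is admissible.

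Any $n$ block medians therefore determine a unique spline in $V_j$, and MonotoneInterp converges to it. Refine by taking the medians of this spline on the next triadic grid. Since $V_j\subset V_{j+1}$, uniqueness shows that every later step returns the same spline. This gives a median-interpolating refinement scheme with $C^{D-1}$ limits in every even degree $D\ge2$. Unlike the scheme of [7], it is not local. We make no claim here about the limits of the local scheme for $D\ge4$.
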